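# On Sharp Bernstein–von Mises Thresholds for BART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Additive Regression Trees (BART) yield a credible interval for every linear functional of a regression surface. Ročková (2019) justified such intervals through Bernstein–von Mises (BvM) theorems that require a smooth surface and either a constant weight function, or one predictor and self-similarity. We show that these requirements disappear when the forest is large enough, and we find how large it must be. For weights with interactions of order $q$, the critical number of trees is $n^{\theta_q}$, where $\theta_q=(2^q-1)/(2^{q+1}-1)=1/3,\,3/7,\,7/15,\dots$ Above this threshold, BART with a Poisson number of trees satisfies the BvM theorem in total variation, at a polynomial rate, in any fixed dimension, for every design and uniformly over all bounded regression functions. A deterministic number of trees suffices for surfaces of bounded variation. Below the threshold, the BvM property fails at the zero function for both priors, and coverage can tend to zero.

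## 1 Introduction

This note asks how many trees the BART prior of Chipman et al. (2010) needs before its credible intervals for linear functionals become confidence intervals. The link between the two is the Bernstein–von Mises (BvM) property, under which the posterior is close to a normal law centered at an efficient estimator.

In infinite-dimensional models this property is fragile (Cox, 1993; Freedman, 1999). An adaptive prior selects a model that suits the regression function, and that model may be too coarse for the functional. Castillo and Rousseau (2015) gave general sufficient conditions for the BvM property, together with examples of this curse of adaptivity.

We work with fixed predictors $x_i\in[0,1]^p$ and responses
$$Y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad 1\le i\le n.$$
The target is $\Psi_a(f_0)$, where $\Psi_a(f)=n^{-1}\sum_i a(x_i)f(x_i)$ for a known weight function $a$.

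The closest earlier work is Ročková (2019). Her Theorem 5.1 treats $p=1$, with $a$ and $f_0$ Hölder of order above $1/2$ and $f_0$ self-similar. Her Theorem 5.2 allows $p>1$ when $a\equiv1$. Castillo and Ročková (2021) obtained further BvM theorems for a single tree. Yiu et al. (2025) and Breunig et al. (2025) achieve valid inference by correcting posterior draws. Sarti (2026) states a BvM result for a causal forest under contraction, no-bias and prior-shift conditions. McCartan and Huang (2026) study the limit of infinitely many trees. They also show that about $n^{1/3}$ trees drawn from the prior give optimal prediction rates for ridge regression over a mixed Sobolev space.

We study the uncorrected posterior, with trees learned from the data. We provide (a) a BvM theorem for non-constant weights in any dimension, with no smoothness, self-similarity or design condition, (b) a version for a deterministic number of trees, and (c) a matching lower bound on the number of trees for every interaction order. To our knowledge, no such threshold was previously known.

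### 1.1 Notation

The dimension $p$ is fixed. Constants $c,C>0$ may change between appearances. They, and the constants implied by $\lesssim$ and $\asymp$, depend only on $p$, the prior hyperparameters and the constants in the assumptions. In matrix formulas, a function stands for its vector of values on the design. We write $|g|$ for the Euclidean norm, $\|g\|_L=|g|/\sqrt n$, and $\mu$ for the empirical measure of the design. A *box* $R\subset[0,1]^p$ is a product of intervals, with volume $|R|$. Its *order* is the number of its sides that differ from $[0,1]$. An *orthant* is a box $\{x:x_j<u_j,\ j\in J\}$, where $J$ may be empty. Expectation under the true model is denoted by $\mathbb E_0$.

## 2 Rudiments

The efficient estimator of $\Psi_a(f_0)$ is $\widehat\Psi_a=n^{-1}\sum_i a(x_i)Y_i$, and $\sqrt n(\widehat\Psi_a-\Psi_a(f_0))$ has exactly the law $\mathcal N(0,\|a\|_L^2)$. Assuming throughout that $\|a\|_L>0$, we measure the BvM error in total variation:
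$$\Delta_n(a)=d_{TV}\Big(\Pi\big[\sqrt n(\Psi_a(f)-\widehat\Psi_a)\in\cdot\mid Y\big],\ \mathcal N(0,\|a\|_L^2)\Big).$$

**Definition 2.1.** For $1\le q\le p$, the *variation of order $q$* is
$$V_q(a)=\inf\Big\{\sum_k|c_k|:\ a=\sum_kc_k1_{R_k}\text{ on the design, each }R_k\text{ a box of order at most }q\Big\}.$$

Note that $V_q(a)\ge\|a\|_L$. Indicators of subgroups defined by $q$ predictors have $V_q\le1$. If $a$ has continuous mixed derivatives $\partial_Ja$, then
$$a(x)=\sum_{J\subset\{1,\dots,p\}}(-1)^{|J|}\int_{[0,1]^J}1\{x_j<u_j,\ j\in J\}\,\partial_Ja(u,1_{J^c})\,du.$$
Sums of such functions of at most $q$ variables therefore have $V_q$ bounded uniformly over designs.

## 3 Tree and Forest Priors

Trees that split at observed values depend on the predictors only through their ranks. We therefore replace $x_{ij}$ by $F_j(x_{ij})$, where $F_j$ is the empirical distribution function of predictor $j$. This leaves $V_q$ unchanged. Now $x_{ij}\in\{1/n,\dots,1\}$ and $\mu(x_j\le u)\le u$, with equality at observed values.

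### 3.1 Priors on Partitions

The tree prior $\pi$ is the branching process of Chipman et al. (1998), with continuous cut points. A node at depth $d$ splits with probability $\alpha_0(1+d)^{-\delta}$, where $0<\alpha_0<1$ and $\delta>0$. The variable $j$ is uniform on $\{1,\dots,p\}$, and the cut $u$ is uniform on the $j$th side of the node. The children are given by $x_j<u$ and $x_j\ge u$. The first cut on a variable along a branch is thus equivalent to a uniform choice among its observed values. Leaves without observations are allowed. A tree with no split is called *trivial*.

### 3.2 Priors on the Number of Trees and the Step Heights

Given $T$, the forest $\mathcal E=(\mathcal T_1,\dots,\mathcal T_T)$ consists of independent draws from $\pi$. Each leaf $\Omega$ receives an independent height $\beta_\Omega\sim\mathcal N(0,v)$, and $f=\sum_\Omega\beta_\Omega1_\Omega$. With $\lambda=\lceil n^\theta\rceil$ and $\theta>0$, we consider
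$$\text{(P)}\quad T\sim\text{Poisson}(\lambda),\qquad\qquad\text{(F)}\quad T=\lambda.$$
We put $\rho=nv$ and assume $\rho\asymp n^\zeta$ for some $\zeta>0$. The *default scaling* of BART is $v=\tau^2/\lambda$ with $\tau$ fixed, for which $\zeta=1-\theta$. A fixed step variance gives $\zeta=1$. The critical exponents are
$$\theta_q=\frac{2^q-1}{2^{q+1}-1}\in\Big[\frac13,\frac12\Big).$$

## 4 BvM without Self-similarity

### 4.1 A Poisson Number of Trees

The first result is a deterministic bound on the posterior, and it does not involve $f_0$.

**Theorem 4.1.** *Assume prior (P) with $\theta>(1-2^{-q})\zeta$. Under the default scaling this means $\theta_q<\theta<1$. Then, for every design, every $Y$ with $\max_i|Y_i|\le n$ and every $a$,*
$$\Delta_n(a)\le Cn^{-c}\,\frac{V_q(a)}{\|a\|_L}.$$

*Proof.* Section 7.3.

**Remark 4.1.** Comparing posterior and normal quantiles shows that equal-tailed credible intervals have coverage error $O(n^{-c})$. This holds uniformly over designs, over $\|f_0\|_\infty\le n/2$ and over weights with $V_q(a)/\|a\|_L$ bounded.

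Weights of unbounded variation can also be treated. Say that $a$ has *mixed Hölder exponent* $\gamma\in(0,1]$ if, on the original scale of the predictors, $a$ is bounded and its mixed difference in any set $J$ of coordinates, with steps $h_j$, is $O(\prod_{j\in J}|h_j|^\gamma)$.

**Corollary 4.1.** *In the setting of Theorem 4.1 with $q=p$, let $a$ have mixed Hölder exponent $\gamma>\max\{1/2,1-\zeta/2\}$ and $\|a\|_L\gtrsim1$. Then $\Delta_n(a)\le Cn^{-c}$.*

*Proof.* Section 7.3.

For $p=1$ and a fixed step variance, this covers all the Hölder weights of Ročková (2019, Theorem 5.1), while both of her assumptions on $f_0$ are removed.

### 4.2 A Deterministic Number of Trees

Under (F), new trees have to take the place of trivial ones. Enough of these remain when $f_0$ has bounded variation.

**Theorem 4.2.** *Assume prior (F) with the default scaling and $\theta_q<\theta<1/2$. Assume that no predictor has ties. Then, for every $B>0$,*
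$$\sup_{V_p(f_0)\le B}\ \mathbb E_0\sup_{a:\,V_q(a)\le B\|a\|_L}\Delta_n(a)\le Cn^{-c}.$$

*Proof.* Section 7.3.

## 5 Sharpness of the Threshold

**Definition 5.1.** A design is *well spread* if it has no ties and, for all boxes $R$,
$$\big|\mu(R)-|R|\big|\lesssim\log n\,\big(\sqrt{|R|/n}+1/n\big).\tag{5.1}$$

The ranks of a random sample with independent continuous coordinates are well spread with probability tending to one. To see this, apply Hoeffding's (1963) comparison of sampling with and without replacement, one column at a time. It bounds the moment generating function of each box count by a binomial one. Bernstein's inequality and a union bound give (5.1).

**Theorem 5.1.** *Assume prior (P) or (F) with the default scaling, $0<\theta<\theta_q$ and a well spread design. Let $a(x)=\prod_{j\le q}(x_j-1/2)$, so that $V_q(a)\le(3/2)^q$ and $\|a\|_L^2\to12^{-q}$. If $f_0=0$, then*
$$\mathbb E_0\,\Pi\big(\sqrt n\,|\Psi_a(f)|>s\mid Y\big)\to0\quad\text{for every }s>0,$$
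*and hence $\Delta_n(a)\to1$ in probability. If $f_0=a/\sqrt n$, the coverage of the equal-tailed credible interval of any fixed level tends to zero.*

*Proof.* Section 7.4.

**Remark 5.1.** The exponents have an informal explanation. Suppose the forest contains $M_l$ interactions of order $l$. One more lies at distance about $M_l^{-1/2}$ from their span, so it multiplies the marginal likelihood by about $\sqrt{M_l/\rho}$. A tree reaches order $l$ only by passing through the lower orders. This suggests $M_l=M_{l-1}\sqrt{M_l/\rho}$ with $M_0=\lambda$, that is,
$$M_l=\rho\,(\lambda/\rho)^{2^l}.\tag{5.2}$$
Under the default scaling, $M_q\to\infty$ exactly when $\theta>\theta_q$.

## 6 Discussion

A sufficiently large forest can replace the self-similarity assumption. Under the default scaling the required size is below $\sqrt n$, and its exponent depends only on the interaction order of the functional. The gain over Ročková (2019) comes from letting the forest grow, and we make no claim about single trees or Laplace step heights. We leave open the boundary case $\theta=\theta_q$, unknown error variance, and whether Theorem 4.2 extends to all bounded $f_0$.

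## 7 Appendix

We take $n$ large throughout.

### 7.1 Preliminaries

We use three classical results.

* Adding an independent centered Gaussian vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955).
* Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).
* Under prior (P), $\mathbb E\sum_th(\mathcal T_t,\mathcal E_{-t})=\lambda\,\mathbb E\int h(\mathcal T,\mathcal E)\pi(d\mathcal T)$ for $h\ge0$, where $\mathcal E_{-t}$ omits tree $t$ (Mecke, 1967).

The number $K$ of leaves of a prior tree has all exponential moments, because $\pi(K=k+1)\le4^k(1+d)^{-\delta(k-2^d)}$ for every $d$. Boxes cut out at most $(n+1)^{2p}$ subsets of the design. For such a subset $R\neq\emptyset$, let $\mathcal A_R$ be the set of trees with at most $2p+1$ leaves, one of which equals $R$ on the design. Placing at most $2p$ cuts in prescribed intervals of length $1/n$ shows that $\pi(\mathcal A_R)\gtrsim n^{-2p}$.

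Let the columns of $Z$ be the leaf indicators of $\mathcal E$, and put $S=S_{\mathcal E}=(I+vZZ')^{-1}$. The marginal likelihood $m_{\mathcal E}$ is the density of $\mathcal N(0,S^{-1})$, and $m$ denotes its prior average. The standard normal density on $\mathbb R^n$ is $\varphi$. We have
$$f\mid\mathcal E,Y\sim\mathcal N(Y-SY,\ I-S),\qquad g'Sg=\min_b\{|g-Zb|^2+|b|^2/v\}.\tag{7.1}$$
Define $D(g\mid\mathcal E)=(1+v\,g'Sg)^{1/2}$. For indicators, $D^2\le1+\rho$. By (7.1), $D(1\mid\mathcal E)^2\le1+K$ if $\mathcal E$ contains a tree with $K$ leaves. Adding a tree $\mathcal T$ with leaf matrix $Z_{\mathcal T}$ multiplies the marginal likelihood by
$$\Lambda(\mathcal T\mid\mathcal E)=\det(I+vZ_{\mathcal T}'S_{\mathcal E}Z_{\mathcal T})^{-1/2}\exp\{Y'(S_{\mathcal E}-S_{\mathcal E+\mathcal T})Y/2\}.\tag{7.2}$$
The exponential factor is at least one for every $Y$.

The next lemma uses a dyadic factorization familiar from discrepancy theory (Matoušek et al., 2020).

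**Lemma 7.1.** *Let $g_1,\dots,g_k$ be orthant indicators, let $w>0$, and set*
$$d_i^2=1+\min_b\Big\{w\Big|g_i-\sum_{j<i}b_jg_j\Big|^2+|b|^2\Big\}.$$
*If $d_i>s\ge2$ for all $i$, then $\sum_id_i\le4\Gamma^2nw/s$, where $\Gamma=(1+\log_2n)^p$.*

*Proof.* On the design, each orthant is a disjoint union of at most $\Gamma$ dyadic boxes of ranks, and each point lies in at most $\Gamma$ such boxes. Hence $\Phi=(g_1,\dots,g_k)$ is a product of two incidence matrices with Frobenius norms at most $\sqrt{n\Gamma}$ and $\sqrt{k\Gamma}$. Its nuclear norm is thus at most $\Gamma\sqrt{nk}$.

The $d_i$ are the diagonal entries of the triangular factor in the QR decomposition of $\binom{\sqrt w\,\Phi}{I_k}$. A trace is bounded by the nuclear norm, so $A:=\sum d_i\le k+\Gamma\sqrt{nwk}$. Since $k\le A/s\le A/2$, we obtain $A/2\le\Gamma\sqrt{nwA/s}$. ∎

### 7.2 Inserting a Tree

Under (P), let $G$ be the sure event and $\mathcal E^\circ=\mathcal E$. Under (F), let $\mathcal E^\circ$ be $\mathcal E$ with one trivial tree removed. In that case $G$ is the event that at least $T/2$ trees are trivial and $m_{\mathcal E}(Y)\le C_*m_{\mathcal E^\circ}(Y)$, with $C_*$ chosen in Lemma 7.3.

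**Lemma 7.2.** *For every $Y$ and $h\ge0$,*
$$\lambda\,\mathbb E\Big[1_G\int h(\mathcal T,\mathcal E^\circ)\Lambda(\mathcal T\mid\mathcal E^\circ)\pi(d\mathcal T)\ \Big|\ Y\Big]\lesssim\mathbb E\Big[\sum_th(\mathcal T_t,\mathcal E_{-t})\ \Big|\ Y\Big].$$

*Proof.* Under (P), Mecke's formula gives equality. Under (F), write $H(\mathcal E^\circ)$ for the inner integral. Use $1_G\le(2/T)\sum_t1_G1\{\mathcal T_t\text{ trivial}\}$, exchangeability and the definition of $G$. The left side is then at most
$$\frac{2C_*T}{m(Y)}\int H(\mathcal E')\,m_{\mathcal E'}(Y)\,\pi^{T-1}(d\mathcal E'),$$
which is $2C_*$ times the expectation on the right. ∎

**Lemma 7.3.** *Assume (F), the default scaling, no ties and $\theta<1/2$. Assume either that $f_0=0$, or that $V_p(f_0)\le B$ and $\theta>1/3$. Then $\mathbb E_0\Pi(G^c\mid Y)\lesssim e^{-cT}$ for a suitable constant $C_*$.*

*Proof.* Call an event negligible if its expected posterior probability is $O(e^{-cT})$.

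*Step 1: approximation.* We follow the two-stage sampling idea of Makovoz (1996). Take $k=\lceil n^{1/3}\rceil$ and $w=k/n$, and select orthants with $d_i>2$ for as long as possible. By Lemma 7.1 this yields a matrix $\Phi$ with at most $\Gamma^2k$ columns. Every orthant indicator $\phi$ can then be written as $\Phi b_\phi+r_\phi$, with $|b_\phi|^2\le3$ and $|r_\phi|^2\le3n/k$.

A box is a signed sum of at most $2^p$ orthants. Hence $f_0=B'\,\mathbb E[\xi\phi]$ for a random sign $\xi$, a random orthant $\phi$ and $B'=2^p(B+1)$. With independent copies $(\xi_i,\phi_i)$, put
$$g=B'\Phi\,\mathbb E[\xi b_\phi]+\frac{B'}k\sum_{i\le k}\xi_i(\phi_i-\Phi b_{\phi_i}).$$
Then $\mathbb E|f_0-g|^2\le3B'^2n/k^2$. Fix a realization with $|f_0-g|^2\lesssim n^{1/3}$. It is a combination of at most $2\Gamma^2k$ orthants, and its coefficient vector has bounded Euclidean norm. If $f_0=0$, take $g=0$ and no orthants.

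*Step 2: the denominator.* Consider forests with one tree from $\mathcal A_R$ for each of these orthants $R$, and all other trees trivial. They have prior mass at least $e^{-CT}$. Their rank is $O(T/\log n)$, so $\log\det S^{-1}\lesssim T$. By (7.1), they also satisfy $Y'SY\le|Y-g|^2+CT$. A Gaussian tail bound for $\varepsilon'(f_0-g)$ now gives
$$m(Y)\ge e^{-C_0T}\varphi(\varepsilon)\tag{7.3}$$
with probability at least $1-e^{-cT}$. By Fubini's theorem, as in Ghosal et al. (2000), sets of prior mass at most $e^{-(C_0+1)T}$ are negligible.

For large $C_1,C_2$, we may therefore assume that the forest has at most $C_1T$ leaves and that $|\beta|^2\le C_2vT$. Given $(\mathcal E,Y)$, the vector $\beta$ is Gaussian, and its mean $\hat\beta$ is the minimizer in (7.1) for $g=Y$. Since $|\beta|\ge|\hat\beta|$ with conditional probability at least $1/2$, we may also assume $|\hat\beta|^2\le C_2vT$.

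*Step 3: half of the trees are trivial.* Let $\mathcal B$ be the set of forests with at most $C_1T$ leaves and more than $T/2$ nontrivial trees. Each contains $k'=\lceil T/(4p)\rceil$ nontrivial trees that share a root variable and have at most $4C_1$ leaves each. There are at most $p2^T$ choices of the variable and the indices.

For a given choice, let $\phi_i$ be the indicators of the left children of the roots. Then $ZZ'\succeq\sum_i\phi_i\phi_i'/(4C_1)$. Let $\delta_i$ be the distance from the $i$th root cut to the earlier ones and to $\{0,1\}$. Because there are no ties, the squared distance from $\phi_i$ to the span of its predecessors is at least $(n\delta_i-1)/2$. Hence $\det S^{-1}\ge\prod_{i\le k'}c\rho\delta_i$. Under the prior, $\delta_i^{-1/2}$ has mean $O(\sqrt T)$ given the earlier cuts. Since $\theta<1/2$,
$$\int_{\mathcal B}(\det S)^{1/2}\,d\Pi\le p2^T(CT/\rho)^{k'/2}\le n^{-cT}.$$

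Next, $m_{\mathcal E}(Y)/\varphi(\varepsilon)\le(\det S)^{1/2}e^{\chi_{\mathcal E}^2/2}$, where $\chi^2_{\mathcal E}$ is the squared norm of the projection of $\varepsilon$ on the span of $Z$ and $f_0$. There are $n^{O(T)}$ such spans, each of dimension $O(T)$. So $\max_{\mathcal B}\chi^2_{\mathcal E}\lesssim T\log n$ with probability at least $1-e^{-T}$. On this event
$$e^{\chi^2_{\mathcal E}/2}\le e^{CT}\exp\{(1-1/\log n)\chi_{\mathcal E}^2/2\},$$
and the right side has expectation at most $e^{CT\log\log n}$. Together with (7.3), this shows that $\mathcal B$ is negligible.

*Step 4: removing a trivial tree.* All trivial trees have the same coordinate $b$ in $\hat\beta$, so $b^2\le2C_2v$. Remove one of them and add its coefficient to another. The objective in (7.1) rises by $2b^2/v\le4C_2$, and $\det S^{-1}$ decreases. We may thus take $C_*=e^{2C_2}$. ∎

### 7.3 Proofs of Theorems 4.1 and 4.2

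Fix $Y$, with $\max_i|Y_i|\le n$ in case (P). On $G$, define the norm $\sigma(g)=(g'S_{\mathcal E^\circ}g/n)^{1/2}\le\|g\|_L$.

The first lemma says that the residuals are nearly orthogonal to all boxes. Approximate score equations play a similar role for the highly adaptive lasso (van der Laan et al., 2023).

**Lemma 7.4.** *On $G$, outside an event of posterior probability at most $n^Ce^{-(\log n)^2/2}$, all boxes satisfy*
$$|1_R'S_{\mathcal E}Y|\le2\sqrt n\,\log n\,\big(1/\rho+\sigma^2(1_R)\big)^{1/2}.$$

*Proof.* Under (P), $m(Y)\ge e^{-\lambda}\varphi(Y)$ and $m_{\mathcal E}\le\varphi(0)$. Thus $\mathbb E[e^T\mid Y]\le e^{e\lambda+|Y|^2/2}$. By Jensen's inequality, $\mathbb E[T\mid Y]\le n^C$, a bound that also holds under (F).

Write $S^\circ=S_{\mathcal E^\circ}$ and $\xi_R=\sqrt v\,|1_R'S^\circ Y|/D(1_R\mid\mathcal E^\circ)$. For $\mathcal T\in\mathcal A_R$, the Sherman–Morrison formula and (7.2) give
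$$\Lambda(\mathcal T\mid\mathcal E^\circ)\ge(1+\rho)^{-(2p+1)/2}e^{\xi_R^2/2}.$$
Lemma 7.2 with $h=1_{\mathcal A_R}$ yields $\mathbb E[1_Ge^{\xi_R^2/2}\mid Y]\le n^C$. By a union bound, $\max_R\xi_R\le\log n$ outside an event of the stated probability. This is the claim for $S^\circ$, without the factor 2.

Under (F), passing from $S^\circ$ to $S_{\mathcal E}$ subtracts $v(1_R'S^\circ1)(1'S^\circ Y)/D(1\mid\mathcal E^\circ)^2$. By Cauchy–Schwarz, its absolute value is at most $\sqrt n\,\sigma(1_R)\,\xi_{[0,1]^p}$. ∎

The second lemma says that the forest nearly spans all boxes of order at most $q$.

**Lemma 7.5.** *Let $\theta>(1-2^{-q})\zeta$. On $G$, outside an event of posterior probability $O(n^{-c})$, we have $\sigma(1_R)\lesssim n^{-c}$ for all boxes of order at most $q$.*

*Proof.* Fix distinct variables $j_1,\dots,j_q$. Let $\mathbb Q$ be the product of the posterior and the uniform law of $u\in(0,1)^q$. For $0\le l\le q$, put
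$$\phi_l=1\{x_{j_i}<u_i,\ i\le l\},\qquad D_l=D(\phi_l\mid\mathcal E^\circ).$$
Call the tree with leaves $\phi_0-\phi_1,\dots,\phi_{l-1}-\phi_l,\phi_l$ an *$l$-chain*. Under $\pi$, the $l$-chains have a fixed positive probability and uniform cuts. For an $l$-chain, $Z_{\mathcal T}Z_{\mathcal T}'\preceq4\sum_{i\le l}\phi_i\phi_i'$. By (7.2) and Hadamard's inequality,
$$\Lambda(\mathcal T\mid\mathcal E^\circ)\gtrsim(D_0D_1\cdots D_l)^{-1}.$$

Apply Lemma 7.2 with $h(\mathcal T,\mathcal E)=D(\phi_l\mid\mathcal E)1\{D(\phi_l\mid\mathcal E)>s\}$ for $l$-chains and $h=0$ otherwise, where $s\ge2$. List the trees that contribute to $\sum_th(\mathcal T_t,\mathcal E_{-t})$, and let $g_1,g_2,\dots$ be their last leaves. By (7.1), the $i$th contribution is at most the number $d_i$ of Lemma 7.1 with $w=v$. The sum is therefore at most $4\Gamma^2\rho/s$ for every forest, and
$$\mathbb E_{\mathbb Q}\Big[\frac{1_G1\{D_l>s\}}{D_0\cdots D_{l-1}}\Big]\lesssim\frac{\Gamma^2\rho}{\lambda s}.\tag{7.4}$$
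For $l=0$ and $s=2$, a trivial tree contributes only if it is the sole trivial tree. The sum is then at most $\sqrt{1+\rho}$, so $\mathbb Q(G,D_0>2)\lesssim\sqrt\rho/\lambda$.

Set $\kappa=\rho^{2^{-q}}n^{-\eta}$. For small $\eta>0$, the assumption on $\theta$ ensures that $\kappa\to\infty$ and that $\sqrt\rho/\lambda$ and $\Gamma^2\rho/(\lambda\kappa)$ are $O(n^{-\eta})$. Let $s_0=2$ and $s_l=\kappa^{2^{l-1}}$ for $l\geq1$, so that $s_0\cdots s_{l-1}=2s_l/\kappa$. By (7.4) and the bound for $l=0$,
$$\mathbb Q(G,\ D_l>s_l,\ D_i\le s_i\text{ for all }i<l)\lesssim n^{-\eta},\qquad0\le l\le q.$$
Since $s_q^2\le\rho n^{-\eta}$ and $\sigma^2(\phi_l)\le\min\{1,D_l^2/\rho\}$, it follows that $\mathbb E_{\mathbb Q}[1_G\sigma^2(\phi_l)]\lesssim n^{-\eta}$. By Markov's inequality, on $G$ and outside posterior probability $O(n^{-\eta/2})$,
$$\int_{(0,1)^J}\sigma^2\big(1\{x_j<u_j,\ j\in J\}\big)\,du\le n^{-\eta/2}\quad\text{whenever }|J|\le q.\tag{7.5}$$

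Now take an orthant of order at most $q$ containing a design point. On the design it equals $\{x_j\le z_j,\ j\in J'\}$ for some observed values $z_j$. For $0<b<1$, let $J=\{j\in J':z_j\le1-b\}$. For all $u\in\prod_{j\in J}(z_j,z_j+b)$, it differs from the orthant in (7.5) on a set of $\mu$-measure at most $qb$. Its $\sigma$-norm is therefore at most $\sqrt{qb}+n^{-\eta/4}b^{-q/2}$. Choose $b=n^{-\eta/(2q+2)}$, and write each box as a signed sum of at most $2^q$ orthants. ∎

*Proof of Theorems 4.1 and 4.2.* By (7.1), given $(\mathcal E,Y)$,
$$\sqrt n(\Psi_a(f)-\widehat\Psi_a)\sim\mathcal N\big(-a'SY/\sqrt n,\ \|a\|_L^2-a'Sa/n\big).$$
On $G$ we have $a'Sa/n\le\sigma^2(a)$. The total variation distance to $\mathcal N(0,\|a\|_L^2)$ is thus at most $C(|a'SY|/\sqrt n+\sigma(a))/\|a\|_L$. Let $a=\sum_kc_k1_{R_k}$ with boxes of order at most $q$. Lemmas 7.4 and 7.5 and averaging over $\mathcal E$ give
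$$\Delta_n(a)\lesssim\Pi(G^c\mid Y)+n^{-c}+\frac{\log n}{\|a\|_L}\sum_k|c_k|\Big(\rho^{-1/2}+\min\{\mu(R_k)^{1/2},n^{-c}\}\Big).\tag{7.6}$$
This proves Theorem 4.1. With Lemma 7.3, it also proves Theorem 4.2. ∎

*Proof of Corollary 4.1.* On the original scale, let $P_l$ round one argument down to the left end of its dyadic interval of length $2^{-l}$, and let $P_{-1}=0$. Expand $a=\sum_{l_1,\dots,l_p\ge0}\bigotimes_j(P_{l_j}-P_{l_j-1})a$. A term with $\sum_jl_j=k$ is constant on each of $2^k$ disjoint boxes, with values $O(2^{-\gamma k})$. At most $\min\{2^k,n\}$ of these boxes contain data, and $\sum\mu(R)^{1/2}\le2^{k/2}$. The sum in (7.6) is therefore bounded by a constant times
$$\sum_{k\ge0}(k+1)^p2^{-\gamma k}\Big(\rho^{-1/2}\min\{2^k,n\}+\min\{2^{k/2},2^kn^{-c}\}\Big)\lesssim(\log n)^{p+1}\big(n^{1-\gamma-\zeta/2}+n^{-c(2\gamma-1)}\big).\ ∎$$

### 7.4 Proof of Theorem 5.1

Let $f_0=0$, and let $\bar\Pi=\mathbb E_0\Pi(\cdot\mid Y)$, with expectation $\bar{\mathbb E}$. An event is *overwhelming* if its complement has $\bar\Pi$-probability $O(n^{-A})$ for every $A$. We define $M_l$ by (5.2). These numbers decrease in $l$, since $\lambda/\rho\asymp n^{2\theta-1}\to0$. Let $K_{\max}$ be the largest number of leaves in a tree of the forest, with $K_{\max}=1$ for the empty forest. We write $\beta_t$ for the heights of tree $t$, and use $\pi$ also for the prior of a tree with its heights.

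#### 7.4.1 The Averaged Posterior

**Lemma 7.6.** *(i) Under $\bar\Pi$ and given $\mathcal E$, the absolute value of any linear form in $\beta$ is stochastically no larger than under the prior.*

*(ii) Let $h\ge0$, and suppose $H(\mathcal E)=\int h(\mathcal T,\beta,\mathcal E)\,\pi(d\mathcal T,d\beta)$ is unchanged when a trivial tree is added to $\mathcal E$. Then*
$$\bar{\mathbb E}\sum_th(\mathcal T_t,\beta_t,\mathcal E_{-t})\lesssim\lambda\,\bar{\mathbb E}\big[\min\{\rho,K_{\max}\}^{1/2}H(\mathcal E)\big].$$

*(iii) The event $\{K_{\max}\le\log n,\ T\le\lambda\log n\}$ is overwhelming.*

*Proof.* The function $m(y)/\varphi(y)=\int e^{y'f-|f|^2/2}d\Pi(f)$ is even and log-convex. The density of $\bar\Pi$ with respect to the prior is
$$w(f)=\int\varphi(y-f)\frac{\varphi(y)}{m(y)}\,dy,$$
which is therefore even and log-concave. By Prékopa's theorem, a linear form in $\beta$ has conditional density proportional to its prior density times an even log-concave function. That function is nonincreasing on $[0,\infty)$, which gives (i).

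The density of the forest alone is $\bar w(\mathcal E)=\int m_{\mathcal E}\,\varphi/m$. If a tree with function $g$ is added to $\mathcal E'$, averaging $w$ over the heights of $\mathcal E'$ gives $\int m_{\mathcal E'}(y-g)\varphi(y)/m(y)\,dy$. This is even and log-concave in $g$, so it is at most $\bar w(\mathcal E')$. Under (P), Mecke's formula gives (ii). Under (F), the left side of (ii) is at most $T\int H\bar w\,d\pi^{T-1}$. If $\mathcal E''$ is $\mathcal E'$ plus a trivial tree, then (7.2) gives $\bar w(\mathcal E')\le D(1\mid\mathcal E')\bar w(\mathcal E'')$. Now (ii) follows, because $D(1\mid\mathcal E')^2\le1+\min\{\rho,K_{\max}\}$ and the trivial tree has prior mass $1-\alpha_0$.

For (iii), use (ii) with $h=1\{K>\log n\}$ and the exponential moments of $K$. Under (P), we also have $\bar w(\mathcal E)\le\bar w(\emptyset)\le e^\lambda$, so a Poisson tail bound controls $T$. ∎

**Lemma 7.7.** *On an overwhelming event, all boxes satisfy*
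$$\Big|\int_Rf\,d\mu\Big|+\Big|\int_Rf\,dx\Big|\lesssim(\log n)^3\sqrt{(|R|+1/\rho)/n}.$$

*Proof.* By (7.1), $1_R'f$ equals $1_R'Y-1_R'SY$ plus a conditionally centered Gaussian variable of variance at most $n\mu(R)$. Gaussian tails, Lemmas 7.3 and 7.4, and (5.1) give the bound on the first integral.

The difference of the two integrals is a linear form in $\beta$. By (5.1), its coefficients are $O(\log n\sqrt{(|R|+1/n)/n})$. By Lemma 7.6(iii) we may assume that there are at most $\lambda\log^2n$ of them. Since $v\lambda=\tau^2$, Lemma 7.6(i) gives the required bound simultaneously for all boxes with endpoints in $n^{-2}\mathbb Z$. The same lemma shows that $\|f\|_\infty\le n$ is overwhelming. Rounding endpoints then extends the bound on $\int_Rf\,dx$ to all boxes. ∎

#### 7.4.2 The Cost of One More Interaction

A *window* of dimension $l\geq 1$ is a product $Q=\prod_{j\in J}Q_j$ of open subintervals of $(0,1)$, with $|J|=l$. A tree *meets* $Q$ if it has a leaf whose $j$th side has an endpoint in $Q_j$ for every $j\in J$. Let $N(Q)$ count the trees that meet $Q$.

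Let $\psi_Q(x)$ be the product over $j\in J$ of the Haar functions equal to $1$ on the left half of $Q_j$, to $-1$ on its right half, and to $0$ elsewhere. A tree that does not meet $Q$ contributes nothing to $\int\psi_Qf\,dx$. By Lemma 7.7, there is an overwhelming event $\mathcal H$ on which
$$\Big|\int\psi_Qf\,dx\Big|\le(\log n)^4\sqrt{|Q|/n}\tag{7.7}$$
for all windows with $|Q|\ge1/\rho$.

Fix a small $\eta>0$. Let $\mathcal G_l$ be the set of forests with $K_{\max}\le\log n$ such that
$$N(Q)\le n^\eta(1+M_i|Q|)\tag{7.8}$$
for all windows of every dimension $i<l$. This set is closed under removing trees. Implied constants below may depend on $\eta$, but the constant $C$ in $n^{C\eta}$ does not.

**Lemma 7.8.** *Let $R$ be a window of dimension $l$, and let $\mathcal E\in\mathcal G_l$ have $N(R)=k$. Call a further tree with heights admissible if it has at most $\log n$ leaves, meets $R$, and its own function satisfies (7.7) for all windows with $|Q|\ge1/\rho$ that no tree of $\mathcal E$ meets. Then*
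$$\lambda\,\pi(\text{admissible})\lesssim n^{C\eta}\sqrt{k+1}\,\big(\sqrt{M_l|R|}+\lambda/\rho\big).$$

*Proof. Step 1: reduction to a path.* Set $R_j=(0,1)$ for variables not involved in $R$. An admissible tree has a path from the root that uses all the variables of $R$, and whose last node has an endpoint $z_j\in R_j$ for each variable $j$ used on the path. We take a union bound over the length $\nu$ of the path, its variables, its left and right turns, and the choices of upper or lower endpoints. The total prior weight of the choices of length $\nu$ is at most $2^{p+\nu}(\nu!)^{-\delta}$.

Fix one choice. Label the variables $1,\dots,r$ in order of first use, so that $r\ge l$. The lemma involves only Lebesgue measure. After reflecting coordinates, we may thus assume that the first cut on variable $j$ keeps $[0,t_j)$. The $t_j$ and the relative positions $U$ of the later cuts are independent and uniform. Condition on the $U$'s, and let $\ell_j=\prod\min\{U,1-U\}$, the product being over the later cuts on variable $j$. From its first cut on, side $j$ has length at least $t_j\ell_j$. Each of its nonzero endpoints equals $\omega t_j$, for some $\omega\in[\ell_j,1]$ determined by the $U$'s.

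Split further according to the numbers $d_j\in\{1/2,1/4,\dots\}$ for which
$$d_j\le\min\{1-t_j,\ t_j\ell_j,\ \operatorname{dist}(z_j,R_j^c)\}<2d_j.\tag{7.9}$$
This forces $d_j\le\ell_j$ and $W:=\prod_{j\le r}d_j\le|R|$. It also confines $t_j$, up to a null set, to a bounded number of open intervals $I_j\subset(0,1)$ of length $d_j/\ell_j$, which do not depend on the $t$'s. Fix one such interval for each $j$.

*Step 2: windows that $\mathcal E$ does not meet.* For $i<l$, let $\Omega_i$ be the node on the path created by the first cut on variable $i$, and let $y_j$ be its upper endpoints. Put $Q_i'=\prod_{j<i}(y_j-d_j,y_j+d_j)$. Let $P_i$ be the set of endpoints in coordinate $i$ of those leaves of $\mathcal E$ that have an endpoint in every side of $Q_i'$. Define
$$Q_i=Q_i'\times(t_i-b_i,t_i+b_i),\qquad b_i=\operatorname{dist}(t_i,P_i\cup\{0,1\}).$$
Let $\Omega_l$ be the last node of the path, and let $P_l$ be the set of cut points of the $k$ trees meeting $R$. Define
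$$Q_l=\prod_{j<r}(z_j-d_j,z_j+d_j)\times(z_r-b_l,z_r+b_l),\qquad b_l=\min\{d_r,\operatorname{dist}(z_r,P_l)\}.$$
By (7.9), these are windows almost surely. No tree of $\mathcal E$ meets them. For $Q_l$, this is because such a tree would meet $R$ and have a cut point in the last side of $Q_l$.

The node $\Omega_i$ covers exactly one half of each side of $Q_i$, and $\Omega_{i'}$ does not restrict the last variable of $Q_i$ when $i'<i$. Hence
$$\Big|\int_{\Omega_i}\psi_{Q_i}\Big|\ge2^{-p}|Q_i|,\qquad\int_{\Omega_{i'}}\psi_{Q_i}=0\quad(i'<i).\tag{7.10}$$
Given the new tree, the covariance of its function dominates that of $\sum_{i\le l}\xi_i1_{\Omega_i}$, where the $\xi_i$ are independent $\mathcal N(0,v/(l\log n))$. Apply Anderson's inequality, and integrate out $\xi_1,\dots,\xi_l$ in this order using (7.10). The conditional probability of admissibility is at most
$$(\log n)^C\prod_{i\le l}F_i,\qquad F_i=\min\{1,(\rho|Q_i|)^{-1/2}\}.$$

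*Step 3: integration over the cuts.* If a set $P$ has $s$ points in an interval $I$, the average of $\operatorname{dist}(\cdot,P)^{-1/2}$ over $I$ is $O(\sqrt{(s+1)/|I|})$. This follows by integrating over each gap and using Cauchy–Schwarz.

As $t_r$ runs through $I_r$, the point $z_r$ runs linearly through an interval of length at least $d_r$. Since $P_l$ has at most $k\log n$ points, the average of $F_l$ over $t_r$ is
$$\lesssim\sqrt{(k+1)\log n}\ \min\{1,(\rho W)^{-1/2}\}.$$
For $i<l$, the factor $F_i$ depends only on $t_1,\dots,t_i$, and $Q_i'$ and $P_i$ depend only on $t_1,\dots,t_{i-1}$. By (7.8), $P_i$ has at most $n^\eta(1+M_i|Q_i'||I_i|)\log n$ points in $I_i$. Also $|Q_i'||I_i|\ge W$. The average of $F_i$ over $t_i\in I_i$ is therefore
$$\lesssim n^\eta\min\big\{1,\sqrt{\max(M_i,1/W)/\rho}\big\}.$$

Integrate over $t_r,\dots,t_1$ in this order. The interval lengths contribute $\prod_jd_j/\ell_j\le W^{1-\eta}\prod_j\ell_j^{\eta-1}$, and the mean of the last product over the $U$'s is at most $(2/\eta)^\nu$. Since $\sum_\nu(4/\eta)^\nu(\nu!)^{-\delta}<\infty$, we arrive at
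$$\lambda\,\pi(\text{admissible})\lesssim n^{C\eta}\sum_{W}\big(1+\log_2(1/W)\big)^pW^{-\eta}g(W).$$
Here the sum is over dyadic $W\le|R|$, and
$$g(W)=\lambda W\min\{1,(\rho W)^{-1/2}\}\prod_{1\le i<l}\min\big\{1,\sqrt{\max(M_i,1/W)/\rho}\big\}.$$

*Step 4: summation.* Since $g(W)\le\lambda W$, the terms with $W\le1/\rho$ add up to $O(n^{2\eta}\lambda/\rho)$. There are $O(\log n)$ other terms. For each, let $s$ be the number of indices $1\le i<l$ with $M_i\ge1/W$. From $\lambda\prod_{1\le i\le s}\sqrt{M_i/\rho}=M_s$ and $M_{s+1}=M_s^2/\rho$, we get
$$g(W)=WM_s(\rho W)^{-(l-s)/2}=\sqrt{WM_{s+1}}\,(\rho W)^{-(l-s-1)/2}.$$
If $s=l-1$, this is at most $\sqrt{M_l|R|}$. Otherwise it is at most $\sqrt{M_1/\rho}=\lambda/\rho$. ∎

#### 7.4.3 Conclusion

Fix a window $R$ of dimension $l$, and put $p_k=\bar\Pi(N(R)=k,\ \mathcal G_l)$. On $\mathcal H\cap\mathcal G_l\cap\{N(R)=k+1\}$, each of the $k+1$ trees meeting $R$ is admissible relative to the remaining forest. That forest lies in $\mathcal G_l$ and has $N(R)=k$. Lemmas 7.6(ii) and 7.8 therefore give
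$$p_{k+1}\le\gamma_kp_k+\bar\Pi(\mathcal H^c),\qquad \gamma_k\lesssim n^{C\eta}\,\frac{\sqrt{M_l|R|}+\lambda/\rho}{\sqrt{k+1}}.\tag{7.11}$$

We claim that, for every $\eta>0$ and $l\le q$, the bound (7.8) holds for all windows of dimension $l$ on an overwhelming event. Suppose this is known in lower dimensions, so that $\mathcal G_l$ is overwhelming. For $l=1$, the latter is Lemma 7.6(iii). In (7.11), $\gamma_k\le1/2$ once $k\ge n^{C'\eta}(1+M_l|R|)$. As $T\le n$ is overwhelming, iteration shows that
$$N(R)\le n^{C'\eta}(1+M_l|R|)+\log^2n$$
is overwhelming, uniformly in $R$. Take a union bound over windows with endpoints in $n^{-1}\mathbb Z$. Every window lies in one of these with volume larger by at most $2p/n$, and $M_l\le n$. Since $\eta$ was arbitrary, the claim follows.

Now take $l=q$ and $R=(0,1)^q$ in the first $q$ variables. Because $\theta<\theta_q$, both $M_q$ and $\lambda/\rho$ are $O(n^{-c})$. For small $\eta$, we thus have $\sup_k\gamma_k\to0$. Summing (7.11) over $k\le n$ gives $\bar\Pi(N(R)\ge1)\to0$. With probability tending to one, no leaf restricts all of the first $q$ variables, and then $\int_\Omega a\,dx=0$ for every leaf $\Omega$.

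Since $x_j-1/2=1/2-\int_0^11\{x_j<u\}du$, the weight $a$ is a signed mixture of boxes with bounded total mass. By (5.1), $\bar a=\int a\,d\mu$ and all the integrals $\int_\Omega a\,d\mu$ are then $O(\log n/\sqrt n)$. Write
$$\sqrt n\,\Psi_a(f)=\sqrt n\,\bar a\int f\,d\mu+\sum_\Omega\beta_\Omega\,\sqrt n\int_\Omega(a-\bar a)\,d\mu.$$
The first term tends to zero by Lemma 7.7. Trivial trees do not contribute to the second. By the claim with $l=1$, there are $O(n^\eta(1+M_1))$ nontrivial trees. By Lemma 7.6(i), the second term is dominated in absolute value by a centered Gaussian variable with variance
$$\lesssim v\,n^\eta(1+M_1)\log^3n\lesssim n^\eta(1/\lambda+\lambda/\rho)\log^3n\to0.$$
Thus $\sqrt n\,\Psi_a(f)\to0$ under $\bar\Pi$, which is the first assertion.

Finally, the likelihood ratio of $f_0=a/\sqrt n$ to $f_0=0$ has bounded second moment $e^{\|a\|_L^2}$. The posterior of $\sqrt n\,\Psi_a(f)$ therefore concentrates at zero under $f_0=a/\sqrt n$ as well. The true value is $\sqrt n\,\Psi_a(f_0)=\|a\|_L^2\to12^{-q}$, so the coverage tends to zero. ∎
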